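# A Short Proof of the Second Order Error Estimate for Neural Networks with Triangular Activation and Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Li [11] bounded the error of a neural network operator with triangular activation by $\frac98\omega_2(f,h)$, using two moment lemmas, Steklov means and Taylor's formula. We obtain the stronger bound $\omega_2(f,h/2)$ from one three-point identity and the triangle inequality, and show that the constant $1$ is best possible. The stronger bound is classical for polygonal interpolation. Our proof keeps the reflection step of the classical proof, but needs no extremal point and no normalization of sign or position.

**Key Words:** Neural network operators, modulus of smoothness, polygonal interpolation, best constant.

**AMS Subject Classifications:** 41A25, 41A35, 41A44

## 1 Introduction

A feed-forward neural network with one input and one hidden layer computes a function

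$$N_n(x)=\sum_{k=0}^n c_k\,\varphi(a_kx+b_k),$$

with activation $\varphi$, weights $a_k$, thresholds $b_k$ and coefficients $c_k$. For a continuous sigmoidal activation, these functions are dense in $C[a,d]$ (see [2]). The quantitative problem is to construct the network from $f$ and to bound its error by the smoothness of $f$.

Fix $c>0$ and $0<\mu_0\le\frac12$, and write $u_+=\max(u,0)$. The triangular and trapezoidal activations are

$$\varphi_1(x)=c\Big(1-\frac{|x|}{2\mu_0}\Big)_+,\qquad \varphi_2(x)=c\min\Big\{1,\Big(\frac32-\frac{|x|}{2\mu_0}\Big)_+\Big\}.$$

Thus $\varphi_j(x)>0$ exactly when $|x|<(j+1)\mu_0$. With $h=(d-a)/n$ and nodes $x_k=a+kh$, the operators of Li [6] are

$$N_{n,j}(f,x)=\frac{\sum_{k=0}^n f(x_k)\,\varphi_j\big((x-x_k)/h\big)}{\sum_{k=0}^n\varphi_j\big((x-x_k)/h\big)},\qquad j=1,2. \tag{1.1}$$

Let $\|\cdot\|$ be the supremum norm on $[a,d]$. Put $\Delta_t^2f(x)=f(x-t)-2f(x)+f(x+t)$ and

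$$\omega(f,\delta)=\sup\{|f(x)-f(y)|:\ x,y\in[a,d],\ |x-y|\le\delta\},$$

$$\omega_2(f,\delta)=\sup\{|\Delta_t^2f(x)|:\ 0\le t\le\delta,\ x\pm t\in[a,d]\}.$$

Correcting [6], Yu, Qian and Li [11] showed that an estimate by $\omega_2$ can hold for these operators only if $j=1$ and $\mu_0=\frac12$. In that case their main result [11, Theorem 3.2] is

$$\|N_{n,1}(f)-f\|\le\frac98\,\omega_2(f,h),\qquad f\in C[a,d],\quad n\ge1. \tag{1.2}$$

In the same case, let $x\in[x_i,x_{i+1}]$. The activation values in (1.1) are $c(x_{i+1}-x)/h$ for $k=i$, $c(x-x_i)/h$ for $k=i+1$, and zero otherwise. Their sum is $c$, so

$$N_{n,1}(f,x)=\frac{x_{i+1}-x}{h}f(x_i)+\frac{x-x_i}{h}f(x_{i+1}). \tag{1.3}$$

Hence $N_{n,1}(f)$ agrees with $f$ at the nodes and is affine between them.

Formula (1.3) links (1.2) to much older work. By an inequality going back to Burkill [1] and Whitney [10], a continuous function differs from its chord over an interval of length $h$ by at most $\omega_2(f,h/2)$. See [3, 4, 8] for developments, including bounded functions. The customary proof of that inequality is the simplest earlier route to (1.2) that we know. It subtracts the chord, chooses a point where the absolute error is largest, normalizes the sign and the position of that point, and reflects the nearer endpoint in it.

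Our main purpose is to prove (1.2) with the reflection alone (Theorem 3.2). The reflection is borrowed from the classical proof. Absorbing a supremum into the left side is also a standard device, and closely related estimates occur for approximately midconvex functions [5, 7]. The saving over [11] is substantial. The saving over the classical proof is modest: we streamline that argument and do not claim a new idea or a new inequality.

Section 2 gives two examples that limit further improvement. Section 3 proves both approximation theorems of [11], using neither Section 2 nor any cited result.

## 2 Two counterexamples

In this section $\mu_0=\frac12$. The first example is the familiar narrow peak at an endpoint.

**Proposition 2.1.** *Let $n\ge1$ and $0\le C<1$. The inequality $\|N_{n,1}(f)-f\|\le C\omega_2(f,h)$ fails for some $f\in C[a,d]$.*

*Proof.* Choose $0<\varepsilon<1-C$ and set $f(x)=\big(1-\frac{x-a}{\varepsilon h}\big)_+$. On $[a,d]$ this function is convex and non-increasing, with values in $[0,1]$. Therefore

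$$0\le\Delta_t^2f(x)\le f(x-t)-f(x)\le1$$

whenever $t\ge0$ and $x\pm t\in[a,d]$, and so $\omega_2(f,h)\le1$. At $x=a+\varepsilon h$ we have $f(x)=0$, while (1.3) gives $N_{n,1}(f,x)=1-\varepsilon>C$. □

The second example is a finite version of Hamel's additive functions. It shows that (1.2) cannot be obtained by combining finitely many second differences chosen independently of $f$.

**Proposition 2.2.** *Let $x=a+\theta h$ with $\theta\in(0,1)$ irrational. For any finitely many pairs $(u_l,t_l)$ with $u_l\pm t_l\in[a,d]$, there is an $f\in C[a,d]$ such that*

$$\Delta_{t_l}^2f(u_l)=0\ \text{ for all } l,\qquad f(x)-N_{n,1}(f,x)=1.$$

*Proof.* After an affine change of variable, $a=0$ and $h=1$. Let $S$ be the finite set consisting of $0,1,\theta$ and all the points $u_l$, $u_l\pm t_l$. Since $1$ and $\theta$ are linearly independent over $\mathbb Q$, the rational span of $S$ carries a $\mathbb Q$-linear functional $A$ with $A(1)=0$ and $A(\theta)=1$.

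Take a continuous $f$ equal to $A$ on $S$. The listed differences vanish by additivity. Also $f(\theta)=1$, while $f(0)=f(1)=0$ gives $N_{n,1}(f,\theta)=0$. □

## 3 Error estimates for $N_{n,j}(f,x)$

For completeness we begin with the first order estimate [11, Theorem 3.1]. The argument is the one in [11], without the counting of active nodes and the separation of cases.

**Theorem 3.1.** *Let $j\in\{1,2\}$ and $\frac1{2(j+1)}<\mu_0\le\frac12$. Then $N_{n,j}$ is well defined, and*

$$\|N_{n,j}(f)-f\|\le\omega\big(f,(j+1)\mu_0h\big),\qquad f\in C[a,d],\quad n\ge1. \tag{3.1}$$

*Proof.* Put $r=(j+1)\mu_0h$. Every $x\in[a,d]$ is within $h/2<r$ of a node, so the denominator in (1.1) is positive. Then $N_{n,j}(f,x)$ is a convex combination of the values $f(x_k)$ with $|x-x_k|<r$. Each of these is within $\omega(f,r)$ of $f(x)$. □

We now prove the main theorem.

**Theorem 3.2.** *Let $\mu_0=\frac12$ and $n\ge1$. For every bounded $f:[a,d]\to\mathbb R$, and in particular for every $f\in C[a,d]$,*

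$$\|N_{n,1}(f)-f\|\le\omega_2(f,h/2). \tag{3.2}$$

*Proof.* By (1.3), the error $R=f-N_{n,1}(f)$ is bounded and vanishes at the nodes. Given $x\in[a,d]$, let $t\le h/2$ be its distance to the nearest node. Then $[x-t,x+t]$ lies in one interval $[x_i,x_{i+1}]$, where $N_{n,1}(f)$ is affine. Hence $\Delta_t^2R(x)=\Delta_t^2f(x)$, that is,

$$2R(x)=R(x-t)+R(x+t)-\Delta_t^2f(x).$$

One of the points $x\pm t$ is a node, so

$$2|R(x)|\le\|R\|+\omega_2(f,h/2).$$

Taking the supremum over $x$ and subtracting $\|R\|$ gives (3.2). □

Since $\omega_2(f,h/2)\le\omega_2(f,h)$, this proves (1.2) with $1$ in place of $\frac98$. By Proposition 2.1, the constant $1$ is the best possible for every $n$.

**Remark 3.1.** Formula (1.3) and the lines above form the entire proof of (1.2). They replace the two moment lemmas, the two quoted Steklov estimates and the Taylor expansion in [11]. Moreover, the Steklov mean used there requires values of $f$ outside $[a,d]$, whereas all our points lie in the interval. Compared with the extremal point proof, we do not use the extreme value theorem, and one inequality covers both signs of the error and both halves of every subinterval.

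**Remark 3.2.** Unequally spaced nodes are raised as a question in [11, Remark 3.1]. For $a=x_0<\dots<x_n=d$, the interpolating polygon is the one-hidden-layer network

$$P(f,x)=f(x_0)+\sum_{k=1}^n\big(f(x_k)-f(x_{k-1})\big)\,\rho\Big(\frac{x-x_{k-1}}{x_k-x_{k-1}}\Big),\qquad \rho(u)=\min(1,u_+),$$

whose weights now depend on the gaps. With $h=\max_k(x_k-x_{k-1})$, the proof of Theorem 3.2 applies word for word and gives $\|P(f)-f\|\le\omega_2(f,h/2)$.
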